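# MIMO Over-the-Air Gossip on Regular Rayleigh Networks: Exact Asymptotic Error and Optimal Beamforming Above the Antenna Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning with multiple-input multiple-output (MIMO) over-the-air computation, all devices transmit at once. One transmit and one receive beamformer per device must then reproduce the mixing weights on every link. This design problem is nonconvex and is usually handled by alternating optimization. We determine its global optimum in the large-system limit, for independent Rayleigh fading, uncorrelated symbols, equal link weights and any nearly $d$-regular topology. Let each device have $N$ transmit and $N$ receive antennas, with $2N/d\to\alpha$. For every $\alpha\ge1$ and every fixed signal-to-noise ratio (SNR), the minimum normalized aggregation error converges to an explicit expression, given by one cubic equation and one integral. A distributed algorithm reaches this value within any fixed tolerance, in a number of rounds that does not grow with the network. For $\alpha<1$, every choice of beamformers has an error floor. At the threshold $N=d/2$ itself, the limiting error already decays as $1/(\gamma\,\mathrm{SNR})$ with $\gamma\approx0.69$.

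## I. Introduction

Decentralized federated learning (DFL) trains a model without a server. In each round, every device replaces its model by a weighted average over its neighborhood. Over-the-air computation lets the wireless channel form these averages. The difficulty is that one transmission reaches many receivers through different channels, and it must arrive at each with the right weight.

Early schemes avoid this conflict by scheduling [2], [3], and non-coherent schemes use the average channel gains as weights [4]. One-shot aggregation with multicast beamforming was proposed for fully connected networks in [5]. Zhai, Yuan and Wang [1] treat general topologies with arrays at both ends. They bound the learning loss by the aggregation error and reduce that error by alternating optimization (AO). Their experiments show a trade-off between the number of antennas and the density of the network.

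These works do not say how small the error can be, or whether an efficient method can reach the minimum. Degrees-of-freedom results, for over-the-air computation with two transmitters and two receivers [6] and for interference alignment [7], [8], do not give the error at finite SNR. Classical large-system formulas [9] apply when one side is fixed, which makes the problem convex.

This paper answers both questions for single-stream beamforming in large, nearly regular Rayleigh networks with equal weights and $2N/d\to\alpha$. The contributions are as follows.

- **Exact error.** For $\alpha\ge1$ and any fixed SNR, the global minimum of the normalized error converges to the function $\mathsf m$ in (3). The limit depends on the topology only through its degree.
- **Optimal design.** A message-passing algorithm with local channel knowledge comes within any fixed tolerance of $\mathsf m$. Its running time is linear in the number of channel coefficients.
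- **Antenna threshold.** For $\alpha<1$ there is an error floor. For $\alpha\ge1$ there is none, and we find the exact high-SNR array gain.

The closest mathematical work concerns unstructured random equations on one real sphere. Urbani [10] analyzed the quadratic case by the non-rigorous replica method. Montanari and Subag [11] analyzed incremental algorithms, building on [12], [13], and our equation (6) is the analogue of their Hessian-descent equation. We realize this trajectory on a network by Gaussian conditioning, as in [14]. Our main step is a matching converse. It combines Guerra's interpolation [15], the Crisanti–Sommers entropy [16], [17], and Mourrat's idea of differentiating at an extremum over auxiliary fields [18]. We replace the synchronization theorem used in [18] by two elementary estimates that hold at each device separately, one of them related to [19]. This is what allows an arbitrary graph.

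Section II gives the model and Section III the algorithm. Section IV states the main result, Section V draws design consequences, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Conjugation, transposition and conjugate transposition are written $(\cdot)^*$, $(\cdot)^{\mathrm T}$ and $(\cdot)^{\mathrm H}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}\,\mathbf a^{\mathrm H}\mathbf b$.

## II. Learning and Communication Models

### A. Gossip Aggregation

There are $M$ devices, each with at most $d$ neighbors. Let $\mathcal E$ be the set of directed links $e=(i,j)$, from transmitter $j$ to receiver $i$, and let $n=|\mathcal E|$. The mixing matrix puts a common weight $w$ on every link, for example $w=1/(d+1)$.

As in [1], models are normalized and packed into complex symbols, and symbols of different devices are treated as uncorrelated. We take the model variances to be equal. In each channel use, device $j$ holds a zero-mean, unit-power symbol $x_j$, and device $i$ wants $w\sum_{j:(i,j)\in\mathcal E}x_j$.

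### B. MIMO Full-Duplex Channel

With self-interference removed, device $i$ receives
$$\mathbf y_i=\sqrt{P_0}\sum_{j:(i,j)\in\mathcal E}\mathbf H_{(i,j)}\mathbf u_jx_j+\mathbf n_i ,$$
where $\mathbf H_e\in\mathbb C^{N\times N}$, $\|\mathbf u_j\|\le1$ and $\mathbf n_i\sim\mathcal{CN}(0,\sigma_n^2\mathbf I)$. Its estimate is $w\mathbf f_i^{\mathrm H}\mathbf y_i/\sqrt{P_0}$. The total mean squared error, divided by the total signal power $nw^2$, is
$$\mathcal L(\mathbf f,\mathbf u)=\frac1n\Big(\sum_{e\in\mathcal E}|1-F_e|^2+\varepsilon d\sum_{i}\|\mathbf f_i\|^2\Big),\qquad F_e=\mathbf f_i^{\mathrm H}\mathbf H_e\mathbf u_j. \tag{1}$$
Here $1/\varepsilon=dP_0/\sigma_n^2$ is the SNR per receive antenna. The design problem is
$$\text{(P)}:\qquad \mathcal L^\star=\min_{\mathbf f,\mathbf u}\ \mathcal L(\mathbf f,\mathbf u)\quad\text{s.t. }\|\mathbf u_j\|\le1\ \text{ for all } j .$$
The minimization may use all channel matrices, unequal powers and silent devices. Problem (P) is the beamforming problem of [1] with the Frobenius objective recommended there for robustness. Section V treats the two-term objective of [1].

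## III. Proposed Incremental Beamforming Scheme

The scheme follows a deterministic schedule that depends on $\alpha>0$ and $\varepsilon>0$. Let $P(\omega)=2\alpha-3\omega^2+\omega^3$, and let $\omega_*$ be the smallest positive root of
$$(1-\omega)(2\alpha-\omega-\omega^2)=\varepsilon\,\omega . \tag{2}$$
Define
$$\boxed{\ \mathsf m(\alpha,\varepsilon)=(1-\omega_*)\exp\Big(-\int_0^{\omega_*}\frac{3t^2\,dt}{2\alpha-3t^2+t^3}\Big).\ } \tag{3}$$
For $0\le\omega\le\omega_*$, put
$$q(\omega)=\frac{\omega}{\sqrt{2\alpha}}\exp\int_0^\omega\frac{3t(1-t)}{P(t)}\,dt,\qquad \rho(\omega)=\frac{q(\omega)}{\omega}(1-\omega)\sqrt{2(\alpha-\omega^2)}, \tag{4}$$
and let $Q=q(\omega_*)$. In the scheme, $q$ is the receive gain used so far and $\rho^2$ is the remaining misalignment.

**Lemma 1.** *On $[0,\omega_*]$ we have $\omega<1$, $\omega^2<\alpha$, $P>0$ and $q'>0$. Moreover $\rho(0)=1$, and*
$$\frac{d\log q}{d\omega}=\frac{2(\alpha-\omega^3)}{\omega P},\qquad \rho(\omega_*)^2+\varepsilon Q^2=\mathsf m, \tag{5}$$
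$$\frac{d\rho^2}{dq}=2q(1-\omega)^2-2\rho\sqrt{2(\alpha-\omega^2)}. \tag{6}$$

*Proof.* Equation (2) has a root before either factor on its left vanishes. Hence $\omega<1$ and $2\alpha>\omega+\omega^2$ on $[0,\omega_*]$. This gives $\alpha>\omega^2$ and $P>\omega(1-\omega)^2$. Differentiating (4) gives the first identity in (5), and shows that both sides of (6) equal $-2q(1-\omega)(2\alpha-\omega-\omega^2)/\omega$. At $\omega_*$, equation (2) gives $\rho^2+\varepsilon q^2=(1-\omega)Pq^2/\omega^2$. This equals (3), because $P'+6\omega(1-\omega)=-3\omega^2$. ∎

We regard the $M$ receivers and $M$ transmitters as $2M$ *terminals*. For a terminal $v$ on a link $e$, let $v_e$ be the other end. Set $\mathbf H_{e,v}=\mathbf H_e$ if $v$ receives and $\mathbf H_{e,v}=\mathbf H_e^{\mathrm T}$ if $v$ transmits.

Fix a number of rounds $K$. Let $\delta=Q/K$, $\omega_t=q^{-1}((t-1)\delta)$, $\rho_1=1$ and
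$$\rho_{t+1}^2=\Big(\rho_t-\delta\sqrt{2(\alpha-\omega_t^2)}\Big)^2+2\delta^2(t-1)(1-\omega_t)^2 . \tag{7}$$
This is Euler's method for (6), up to $O(\delta^2)$ per step. So for large $K$ all $\rho_t$ are positive, and $\rho_K\to\rho(\omega_*)$ as $K\to\infty$.

**Algorithm 1: Incremental beamforming**

*Initialization.* Each terminal takes a fixed unit vector $\mathbf b_v^1$. Each link sets $r_e^1=1$ and $\eta_e^1=0$.

*For $t=1,\dots,K-1$:*

1. Each terminal sends $\mathbf b_v^t$ to its neighbors. Both ends of $e=(i,j)$ compute $h_e^{s,s'}=(\mathbf b_i^s)^{\mathrm T}\mathbf H_e\mathbf b_j^{s'}$ for $s,s'\le t$.
2. They compute $\eta_e^t$ (if $t\ge2$), a vector $\boldsymbol\phi_e^t\in\mathbb C^t$, and $r_e^{t+1}$:
$$\eta_e^t=\frac{1}{\sqrt{2(t-1)}}\sum_{s<t}\big(h_e^{t,s}+h_e^{s,t}-\sqrt{2\alpha}\,\phi_e^{t-1}[s]\big),$$
$$\phi_e^t[t]=\sqrt{1-\omega_t^2/\alpha}\ \frac{r_e^t}{\rho_t},\qquad \phi_e^t[s]=-\frac{\omega_t\,\eta_e^t}{\sqrt{\alpha(t-1)}}\quad(s<t),$$
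$$r_e^{t+1}=r_e^t-\delta\sqrt{2(\alpha-\omega_t^2)}\,\frac{r_e^t}{\rho_t}-\delta\sqrt{2(t-1)}\,(1-\omega_t)\,\eta_e^t .$$
3. Each terminal projects $\sum_{e\ni v}\sum_{s\le t}\phi_e^t[s]\,(\mathbf H_{e,v}\mathbf b_{v_e}^s)^*$ onto the orthogonal complement of $\mathbf b_v^1,\dots,\mathbf b_v^t$ and normalizes the result to obtain $\mathbf b_v^{t+1}$. If the projection is zero, it picks a unit vector in the complement by a fixed rule.

*Output.* $\mathbf u_j=K^{-1/2}\sum_{s\le K}\mathbf b_j^s$ and $\mathbf f_i=QK^{-1/2}\sum_{s\le K}(\mathbf b_i^s)^*$.

Each new direction reduces the current residual $r_e^t$ and cancels a fraction $\omega_t$ of the random crosstalk $\eta_e^t$ created by the previous direction. A terminal needs only the channels of its own links and error-free control messages from its neighbors. The total cost is $O(KnN^2+K^2nN)$ operations.

## IV. Performance Analysis

### A. Assumptions

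**Assumption 1** (Fading). The entries of the matrices $\mathbf H_e$, $e\in\mathcal E$, are independent $\mathcal{CN}(0,1)$ variables.

**Assumption 2** (Large system). $N\to\infty$ and $2N/d\to\alpha\in(0,\infty)$, with $\varepsilon>0$ fixed.

**Assumption 3** (Near regularity). The topology is independent of the fading, and $n/(Md)\to1$.

No expansion property is needed, and $M$ may grow arbitrarily fast with $N$. Complete graphs, ring lattices and dense Erdős–Rényi graphs are all covered.

### B. Minimum Aggregation Error

**Proposition 1** (Achievability). *Under Assumptions 1–3, for every sufficiently large fixed $K$, the error of Algorithm 1 converges in probability to a constant $\mathsf m_K$. Moreover, $\mathsf m_K\to\mathsf m(\alpha,\varepsilon)$ as $K\to\infty$.*

*Proof.* See Appendix A.

**Proposition 2** (Converse). *Let $\Delta:[0,1]\to(0,\infty)$ be continuously differentiable, nonincreasing and concave. Put*
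$$D(s)=2\Delta(1)-\int_s^1 2t\,\Delta'(t)\,dt,\qquad \varphi(p)=\varepsilon p+\frac1{1+pD(0)}+\int_0^1\frac{2ps\,ds}{1+pD(s)} .$$
*Under Assumptions 1–3, with probability tending to one,*
$$\mathcal L^\star\ \ge\ \inf_{p\ge0}\varphi(p)-\alpha\int_0^1\frac{ds}{\Delta(s)}-o(1). \tag{8}$$

*Proof.* See Appendix B.

For $\alpha\ge1$, a suitable $\Delta$ makes the two bounds meet.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\alpha\ge1$, then $\mathcal L^\star\to\mathsf m(\alpha,\varepsilon)$ in probability, for every $\varepsilon>0$. The same holds for $\alpha<1$ whenever*
$$2\alpha^2-9\alpha\omega^2+8\alpha\omega^3-\omega^6\ge0\qquad\text{for all }\omega\in[0,\omega_*]. \tag{9}$$

*(b) If $\alpha<1$, there is $c(\alpha)>0$ such that, for every $\varepsilon>0$, we have $\mathcal L^\star\ge c(\alpha)$ with probability tending to one.*

*Proof.* See Appendix C.

*Remark 1.* In case (a), Algorithm 1 is asymptotically globally optimal within any fixed tolerance, with $K$ depending only on $\alpha$, $\varepsilon$ and the tolerance. Since AO never increases $\mathcal L$, AO started from the output of Algorithm 1 has the same guarantee.

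*Remark 2.* For $\alpha<1$, condition (9) holds at sufficiently low SNR but can fail at high SNR. When it fails, Propositions 1 and 2 still bound $\mathcal L^\star$, but we do not determine its limit.

## V. System Design Consequences

### A. Antennas and Power

**Corollary 1.** *For $\alpha\ge1$, we have $\mathsf m(\alpha,\varepsilon)\sim\varepsilon/\gamma(\alpha)$ as $\varepsilon\to0$, where*
$$\gamma(\alpha)=2\alpha\exp\Big(-\int_0^1\frac{6t(1-t)}{P(t)}\,dt\Big).$$
*In particular, $\gamma(1)=\frac{27}{4}(2+\sqrt3)^{-\sqrt3}\approx0.69$, and $\gamma(\alpha)=2\alpha-1+O(1/\alpha)$ for large $\alpha$.*

*Proof.* As $\varepsilon\to0$, we have $\omega_*\to1$ and $Q^2\to1/\gamma(\alpha)$. At $\alpha=1$ the integral is finite and elementary, because $P(t)=(1-t)(2+2t-t^2)$. By (2) and (4),
$$\frac{\rho(\omega_*)^2}{\varepsilon Q^2}=\frac{2(1-\omega_*)(\alpha-\omega_*^2)}{\omega_*(2\alpha-\omega_*-\omega_*^2)}\le\frac{2(1-\omega_*)}{\omega_*}\to0 .$$
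Now apply (5). ∎

For comparison, suppose the transmit beams are chosen independently of the channels and only the receivers are optimized. The classical analysis [9] then gives an error floor $1-N/d$ for $N<d$ and an array gain $N/d-1$ for $N>d$. Joint design therefore halves the number of antennas needed to remove the floor. Its gain also stays positive at the threshold, whereas the one-sided gain vanishes there.

### B. The Two-Term Learning Objective

The convergence bound of [1] also penalizes the error in the sum of all models. Give that term relative weight $\kappa/d$, with $\kappa\ge0$ fixed. Up to a factor $1+o(1)$ on the noise term, the objective becomes
$$\mathcal L_\kappa=\mathcal L+\frac\kappa M\sum_j\Big|\frac1d\sum_{i:(i,j)\in\mathcal E}(1-F_{(i,j)})\Big|^2 .$$

**Corollary 2.** *In case (a) of Theorem 1, $\min\mathcal L_\kappa\to\dfrac{(1+\kappa)\mathsf m}{1+\kappa(1-\mathsf m)}$ in probability. Algorithm 1, followed by a common rescaling of the receivers, comes within any fixed tolerance of this value.*

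*Proof.* Let $\mu=n^{-1}\sum_eF_e$ and write $\mathcal L=|1-\mu|^2+V$. Rescaling the receivers maps $(\mu,V)$ to $(c\mu,|c|^2V)$. Minimizing over $c$ gives $V\ge|\mu|^2\mathcal L^\star/(1-\mathcal L^\star)$. By Jensen's inequality, $\mathcal L_\kappa\ge(1+\kappa-o(1))|1-\mu|^2+V$. Minimizing over $\mu$ gives the lower bound.

For Algorithm 1, we have $V/(V+|\mu|^2)\le\mathsf m_K+o(1)$. Appendix A shows that its gains $F_e$ are close in mean square to i.i.d. variables. Jensen's inequality is therefore asymptotically tight, and the best $c$ gives the upper bound. ∎

## VI. Conclusions

We found the asymptotic minimum error of one-shot MIMO over-the-air gossip on nearly regular Rayleigh networks with equal weights, at and above the antenna threshold $2N=d$. A distributed linear-time algorithm attains it within any fixed tolerance. Unequal weights, unequal array sizes, correlated models and the exact error when (9) fails remain open.

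## Appendix A: Proof of Proposition 1

*Step 1: an ideal link.* Let $g^{s,s'}$, $s,s'\le K$, be i.i.d. $\mathcal{CN}(0,1)$. Run step 2 of Algorithm 1 on the array defined by $\tilde h^{t,t}=g^{t,t}$ and, for $s\le t$,
$$\tilde h^{t+1,s}=g^{t+1,s}+\sqrt{\alpha/2}\,\tilde\phi^t[s],\qquad \tilde h^{s,t+1}=g^{s,t+1}+\sqrt{\alpha/2}\,\tilde\phi^t[s]. \tag{10}$$
Tildes mark the resulting quantities. For $t\ge2$,
$$\tilde\eta^t=\frac1{\sqrt{2(t-1)}}\sum_{s<t}(g^{t,s}+g^{s,t}),$$
so these variables are i.i.d. $\mathcal{CN}(0,1)$. As $\tilde r^t$ depends only on the earlier ones, (7) gives $\mathbb E|\tilde r^t|^2=\rho_t^2$.

Pad the vectors $\tilde{\boldsymbol\phi}^t$ with zeros. They are orthonormal in mean:
$$\mathbb E\,(\tilde{\boldsymbol\phi}^s)^{\mathrm H}\tilde{\boldsymbol\phi}^t=1\{s=t\}. \tag{11}$$
Indeed, for $s<t$, coordinate $t$ of $\tilde{\boldsymbol\phi}^s$ is zero, and $\tilde\eta^t$ is centered and independent of $\tilde{\boldsymbol\phi}^s$. Summing (10) gives
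$$1-\delta\sum_{s,s'\le K}\tilde h^{s,s'}=\tilde r^K-\delta\sqrt{2(K-1)}\,\tilde\eta^K-\delta\sum_{t\le K}g^{t,t}. \tag{12}$$
The mean square of (12) is $\rho_K^2+\delta^2(3K-2)$.

*Step 2: conditioning.* Let $\boldsymbol\Phi_v^s$ stack the padded vectors $\boldsymbol\phi_e^s$ over $e\ni v$. Condition on all directions and gains $h_e^{s,s'}$ with indices at most $t$. Let $\mathbf B_v$ be an orthonormal basis of the complement of $\mathbf b_v^1,\dots,\mathbf b_v^t$. The unrevealed part of the channel consists of

- the matrices $\mathbf C_e=\mathbf B_i^{\mathrm T}\mathbf H_e\mathbf B_j$, and
- the matrices $\mathbf X_v$ with columns $\mathbf B_v^{\mathrm T}\mathbf H_{e,v}\mathbf b_{v_e}^s$, for $e\ni v$ and $s\le t$.

We claim that these matrices are conditionally independent, that each $\mathbf C_e$ is standard Gaussian, and that the rows of $\mathbf X_v$ are independent standard Gaussian vectors in the complement of $\boldsymbol\Phi_v^1,\dots,\boldsymbol\Phi_v^{t-1}$. This holds for $t=1$.

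Assume it for $t$. Let $\mathbf e_v$ be the unit vector along the component of $\boldsymbol\Phi_v^t$ in that complement, or $\mathbf 0$ if the component vanishes. We can write $\mathbf X_v=\mathbf g_v\mathbf e_v^{\mathrm T}+\mathbf X_v'$, where $\mathbf g_v\sim\mathcal{CN}(0,\mathbf I_{N-t})$ is independent of $\mathbf X_v'$, and the rows of $\mathbf X_v'$ are also orthogonal to $\boldsymbol\Phi_v^t$. If $\mathbf e_v\ne\mathbf 0$, the algorithm chooses $\mathbf b_v^{t+1}=\mathbf B_v\mathbf g_v^*/\|\mathbf g_v\|$.

The new directions are thus independent of all $\mathbf X_v'$ and $\mathbf C_e$. By unitary invariance, the gains between $\mathbf b_v^{t+1}$ and the neighbors' old directions form the vector
$$\|\mathbf g_v\|\,\mathbf e_v+\mathbf G_v-\boldsymbol\Pi_v\mathbf G_v . \tag{13}$$
Here $\boldsymbol\Pi_v$ projects onto the span of $\boldsymbol\Phi_v^1,\dots,\boldsymbol\Phi_v^t$. The vector $\mathbf G_v$ is a fresh standard Gaussian vector, whose part in that span is supplied by auxiliary randomness.

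The remaining rows come from $\mathbf X_v'$ alone. Each $\mathbf C_e$ splits into four independent standard Gaussian blocks: the gain $h_e^{t+1,t+1}$, one new column for each end, and the new $\mathbf C_e$. This proves the claim for $t+1$.

*Step 3: coupling.* Use the entries of the vectors $\mathbf G_v$ and the diagonal gains as the variables $g_e^{s,s'}$ in (10). This defines ideal arrays $\tilde h_e$ that are i.i.d. over links. We show by induction on $t$ that
$$\frac1n\sum_e\sum_{s,s'\le t}\mathbb E\,|h_e^{s,s'}-\tilde h_e^{s,s'}|^2\to0 . \tag{14}$$
The left side is zero for $t=1$. Assume (14) for $t$, and choose $v$ uniformly at random. By Assumption 3, its degree divided by $d$ tends to one in probability.

Each $\boldsymbol\phi_e^s$ is a fixed affine function of the gains. Hence $d^{-1}\|\boldsymbol\Phi_v^s-\tilde{\boldsymbol\Phi}_v^s\|^2\to0$ in probability for $s\le t$. By (11) and the law of large numbers, the vectors $d^{-1/2}\tilde{\boldsymbol\Phi}_v^s$ are asymptotically orthonormal. Also $\|\mathbf g_v\|^2/d\to\alpha/2$. Therefore
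$$d^{-1}\big\|\,\|\mathbf g_v\|\mathbf e_v-\sqrt{\alpha/2}\,\tilde{\boldsymbol\Phi}_v^t\big\|^2\to0$$
in probability. It also converges in mean, being dominated by the uniformly integrable variable $(2\|\mathbf g_v\|^2+\alpha\|\tilde{\boldsymbol\Phi}_v^t\|^2)/d$. Since $\mathbb E\|\boldsymbol\Pi_v\mathbf G_v\|^2\le t$, comparing (13) with (10) gives (14) for $t+1$.

The output satisfies $\|\mathbf u_j\|=1$, $\|\mathbf f_i\|=Q$ and $F_e=\delta\sum_{s,s'}h_e^{s,s'}$. By (12), (14) and the law of large numbers,
$$\mathcal L\to\mathsf m_K:=\rho_K^2+\delta^2(3K-2)+\varepsilon Q^2 .$$
By (5), $\mathsf m_K\to\mathsf m$. ∎

## Appendix B: Proof of Proposition 2

Constants $C$ depend only on $\alpha$ and $\varepsilon$. Fix $\beta\ge1$, $L>0$ and an integer $k\ge2$. Let $\ell(x)=L(1-e^{-|x|^2/L})$, so that $0\le|x|^2-\ell(x)\le|x|^4/L$. Let the vectors $\mathbf z_v$ be independent and uniform on the unit sphere of $\mathbb C^N$. For a deterministic profile $p\in[0,1/\varepsilon]^{\mathcal E}$, define
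$$Z_p=\mathbb E_{\mathbf z}\exp\Big(-\beta\sum_e\ell\big(1-\sqrt{p_e}\,\mathbf z_i^{\mathrm T}\mathbf H_e\mathbf z_j\big)\Big).$$
Steps 1–4 bound $k\log\mathbb EZ_p^{1/k}$ uniformly in $p$. Step 5 deduces (8).

*Step 1: nested expectations.* Put $\zeta_l=l/k$. Consider independent random variables assigned to levels $1,\dots,k$, and let $\mathcal F_l$ be generated by the levels up to $l$. For a function $X$ of these variables, define
$$X_k=X,\qquad X_{l-1}=\zeta_l^{-1}\log\mathbb E\big[e^{\zeta_lX_l}\mid\mathcal F_{l-1}\big].$$
Then $X_0$ is a number, and it is additive over functions of disjoint sets of variables. Let $\mathsf E$ denote expectation under the tilted law with density
$$\prod_{l=1}^ke^{\zeta_l(X_l-X_{l-1})}=\exp\Big(X-\frac1k\sum_{l=0}^{k-1}X_l\Big).$$
Write $\mathsf E_l$ and $\mathsf{Var}_l$ for the tilted conditional mean and variance given $\mathcal F_l$.

Differentiating the recursion in a parameter gives $\partial X_l=\mathsf E_l\,\partial X$ and $\partial^2X_{l-1}=\mathsf E_{l-1}\partial^2X_l+\zeta_l\mathsf{Var}_{l-1}(\partial X_l)$. If $X$ is linear in the parameter, it follows that
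$$\partial^2X_0\ge k^{-1}\,\mathsf{Var}(\partial X). \tag{15}$$
For a real standard Gaussian coordinate $y$ at level $l$, integration by parts gives
$$\mathsf E_{l-1}[yV]=\mathsf E_{l-1}\Big[\partial_yV+V\Big(\partial_yX-\frac1k\sum_{r=l}^{k-1}\mathsf E_r\,\partial_yX\Big)\Big]. \tag{16}$$
Below, $X$ is a smooth bounded function with bounded derivatives in the Gaussian variables, plus a term linear in them. This justifies these operations.

*Step 2: the interpolation.* Fix $0=s_0\le\dots\le s_{k-1}<s_k=1$. Put $\bar s_l=k^{-1}\sum_{r=l}^{k-1}s_r$ and $\theta=k^{-2}$. Place the channels at level $1$ and the vectors $\mathbf z_v$ at level $k$. At level $l$, place new variables $g_{e,l}\sim\mathcal{CN}(0,1)$ and, if $l<k$, new vectors $\mathbf y_{v,l}\sim\mathcal N(0,\mathbf I_{2N})$. For $t\in[0,1]$ and field strengths $\lambda_{v,l}>0$, $1\le l<k$, define
$$G_e=\sqrt t\,\mathbf z_i^{\mathrm T}\mathbf H_e\mathbf z_j+\sqrt{1-t}\sum_{l=1}^k\sqrt{s_l^2-s_{l-1}^2}\;g_{e,l},$$
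$$X=-\beta\sum_e\ell(1-\sqrt{p_e}\,G_e)+\sqrt{2N}\sum_{v,l}\lambda_{v,l}\langle\mathbf y_{v,l},\mathbf z_v\rangle,$$
$$\Psi(t,\lambda)=X_0-N\sum_{v,l}\big[(1-\bar s_l+\theta)\lambda_{v,l}^2+\theta^2\lambda_{v,l}^{-2}\big].$$
At $t=0$, links and terminals contribute separately.

*Links.* Let $c_k=1/\beta$ and $c_{l-1}=c_l+p_e\zeta_l(s_l^2-s_{l-1}^2)$. If $\ell(x)$ were $|x|^2$, successive Gaussian integrals would give the contribution $-J(p_e)$, where
$$J(p_e)=\frac1{c_0}+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{c_{l-1}}{c_l}.$$
By Jensen's inequality at each level, using $\ell$ adds at most $(\beta/L)\,\mathsf E|x_k|^4$. Here $x_l$ is $1-\sqrt{p_e}\,G_e$ with the variables above level $l$ set to zero.

Averaging over a circular Gaussian shift preserves radial monotonicity. So the link's $X_l$ is nonincreasing in $|x_l|$, and by Chebyshev's association inequality the tilt lowers the conditional mean of every increasing function of $|x_l|$. Backward induction gives $\mathsf E|x_k|^4\le\mathbb E|x_k|^4\le C$.

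*Terminals.* Let $a_l=\sum_{r>l}\zeta_r(s_r-s_{r-1})$. Summation by parts gives
$$1-\bar s_l=\zeta_ls_l+a_l=\zeta_ls_{l-1}+a_{l-1}.$$
Drop the index $v$. Put $b_0=1/a_0$, $b_l=b_{l-1}+\zeta_l\lambda_l^2$ and $b=b_{k-1}$. Let $\mathbf z'\sim\mathcal N(0,\mathbf I_{2N}/(2bN))$. Spherical averages of an exponential increase with the radius, so for every $\mathbf Y$,
$$\mathbb P(\|\mathbf z'\|\ge1)\;\mathbb E_{\mathbf z}e^{\langle\mathbf Y,\mathbf z\rangle}\le e^{\|\mathbf Y\|^2/(4bN)} .$$
Moreover, $\mathbb P(\|\mathbf z'\|\ge1)\ge e^{-bN}(bN)^{N-1}/(N-1)!$. By Stirling's bound,
$$\log\mathbb E_{\mathbf z}e^{\langle\mathbf Y,\mathbf z\rangle}\le\frac{\|\mathbf Y\|^2}{4bN}+N(b-1-\log b)+b+\tfrac12\log N .$$
Take $\mathbf Y=\sqrt{2N}\sum_l\lambda_l\mathbf y_l$, integrate level by level, and subtract $N\sum_l(1-\bar s_l)\lambda_l^2$. Apart from $b+\frac12\log N$, the result is $N$ times
$$\begin{aligned}&b-1-\log b+\sum_{l=1}^{k-1}\frac1{\zeta_l}\Big[\log\frac{b_l}{b_{l-1}}-(1-\bar s_l)(b_l-b_{l-1})\Big]\\&\qquad=S+\sum_{l=1}^{k-1}\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\big(\log(a_lb_l)-a_lb_l+1\big)\ \le\ S,\end{aligned}$$
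where
$$S=\sum_{l=1}^{k-1}\frac1{\zeta_l}\log\frac{a_{l-1}}{a_l}+\log a_{k-1}.$$
Since $b\le1/a_0+\sum_l\lambda_l^2$, we obtain for large $N$
$$\Psi(0,\lambda)\le2MNS-\sum_eJ(p_e)+n\Big(\frac{C\beta}L+o(1)\Big)-N\sum_{v,l}\Big(\frac\theta2\lambda_{v,l}^2+\theta^2\lambda_{v,l}^{-2}\Big). \tag{17}$$
Also $|\Psi(t,\lambda)-\Psi(0,\lambda)|\le\beta Ln$. Hence $\Psi^\star(t)=\max_\lambda\Psi(t,\lambda)$ is attained at an interior point.

*Step 3: consequences of maximality.* Fix $t\in(0,1)$, a maximizer $\lambda$ and a terminal $v$, whose index we drop. Define
$$\mathbf m_l=\mathsf E_l\mathbf z,\qquad A_l=\|\mathbf m_l\|^2,\qquad\pi_l=\mathsf EA_l,\qquad T_l=\frac1k\sum_{r=l}^{k-1}\mathsf E_{l-1}A_r .$$
Since $\mathbf m_l$ is a martingale, $\pi_l$ is nondecreasing, and $\pi_k=1$. By (16),
$$\mathsf E_{l-1}\,\partial_{\lambda_l}X=2N\lambda_l(1-T_l). \tag{18}$$
The first-order condition is therefore $\mathsf ET_l=\bar s_l-\theta+\theta^2\lambda_l^{-4}$. For $1\le l<k$ it gives
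$$\frac1k\sum_{r=l}^{k-1}(\pi_r-s_r)\ge-\theta,\qquad\theta^2\lambda_l^{-4}\le2. \tag{19}$$
The second-order condition then gives $\partial_{\lambda_l}^2X_0\le16N$. With (15), (18) and $\lambda_l^2\ge\theta/2$, this yields
$$\mathsf{Var}\,T_l\le\frac{8k}{N\theta}.$$

Now $\mathsf E_{l-1}A_l=k(T_l-\mathsf E_{l-1}T_{l+1})$ for $l<k$, where $T_k=0$, and $A_k=1$. So $\mathsf E_lA_{l+1}$ is within $o(1)$ of $\pi_{l+1}$ in mean. The variable $\mathsf E_lA_{l+1}-A_l$ is nonnegative and has mean $\pi_{l+1}-\pi_l$. Thus, for $1\le l<k$,
$$\mathsf E|A_l-\pi_l|\le2(\pi_{l+1}-\pi_l)+o(1). \tag{20}$$

We also claim that, for every $\mathcal F_l$-measurable unit vector $\mathbf a$,
$$\mathsf E|\mathbf a^{\mathrm H}(\mathbf z-\mathbf m_l)|^2\le2(\pi_{l+1}-\pi_l)+o(1). \tag{21}$$
This is immediate for $l=k-1$. Otherwise put $\xi=\langle\mathbf a,\mathbf z\rangle$, $\xi_r=\mathsf E_r\xi$, $y=\langle\mathbf a,\mathbf y_{l+1}\rangle$, $c=\sqrt{2N}\lambda_{l+1}$ and $\zeta=\zeta_{l+1}$. Apply (16) with $V=\xi-\xi_l$, and then with $V=y-\mathsf E_ly$. This gives
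$$\mathsf{Cov}_l(y,\xi)=cU,\qquad\mathsf{Var}_l\,y=1+c^2\zeta U,$$
where
$$U=\mathsf{Var}_l\,\xi-\frac1k\sum_{r=l+1}^{k-1}\mathsf{Var}_l\,\xi_r\ \ge\ \zeta\,\mathsf{Var}_l\,\xi .$$
Since $y$ is $\mathcal F_{l+1}$-measurable, Cauchy–Schwarz gives $c^2U^2\le(1+c^2\zeta U)\mathsf{Var}_l\,\xi_{l+1}$. So either $c^2\zeta U\le1$ or $U\le2\zeta\mathsf{Var}_l\,\xi_{l+1}$. In both cases,
$$\mathsf{Var}_l\,\xi\le2\,\mathsf{Var}_l\,\xi_{l+1}+\frac{k^2}{N\theta}.$$
Adding this bound for the orthogonal real directions $\mathbf a$ and $\sqrt{-1}\,\mathbf a$ proves (21). The $o(1)$ terms in (20) and (21) depend only on $N$ and $k$.

*Step 4: the derivative in $t$.* Let $\psi_e\in\mathbb C$ be the gradient of $G\mapsto-\beta\ell(1-\sqrt{p_e}\,G)$ at $G_e$. It is bounded by some $\Gamma=\Gamma(\beta,L,\varepsilon)\ge1$. Apply (16) to the real coordinates of $\mathbf H_e$ and $g_{e,l}$. The terms containing $|\psi_e|^2$ or second derivatives of $\ell$ cancel, because $\|\mathbf z_i\otimes\mathbf z_j\|^2=1=s_k^2$. What remains is
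$$\partial_t\Psi=-\frac1{4k}\sum_e\sum_{l=1}^{k-1}\mathsf E\Big[\big\|\mathsf E_l(\psi_e^*\,\mathbf z_i\otimes\mathbf z_j)\big\|^2-s_l^2\,|\mathsf E_l\psi_e|^2\Big]. \tag{22}$$
In particular $|\partial_t\Psi|\le n\Gamma^2$. So $\Psi^\star$ is Lipschitz, and almost everywhere its derivative equals (22) at a maximizer.

At a maximizer, let $\mathbf a_v=\mathbf m_{v,l}/\|\mathbf m_{v,l}\|$, or a fixed unit vector if $\mathbf m_{v,l}=\mathbf 0$. Then
$$\big\|\mathsf E_l(\psi_e^*\,\mathbf z_i\otimes\mathbf z_j)\big\|\ge\big|\mathsf E_l[\psi_e^*(\mathbf a_i^{\mathrm H}\mathbf z_i)(\mathbf a_j^{\mathrm H}\mathbf z_j)]\big| .$$
Use (21) to replace $\mathbf a_v^{\mathrm H}\mathbf z_v$ by $\sqrt{A_{v,l}}$, and then (20) to replace $A_{v,l}$ by $\pi_{v,l}$. Since $k^{-1}\sum_l\sqrt{\pi_{v,l+1}-\pi_{v,l}}\le k^{-1/2}$, we get
$$\partial_t\Psi\le-\frac1{4k}\sum_{e,l}(\pi_{i,l}\pi_{j,l}-s_l^2)\,\nu_{e,l}+n\big(C\Gamma^2k^{-1/2}+o(1)\big),$$
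where $\nu_{e,l}=\mathsf E|\mathsf E_l\psi_e|^2$.

Write $\pi_{i,l}\pi_{j,l}-s_l^2=(\pi_{i,l}-s_l)\pi_{j,l}+(\pi_{j,l}-s_l)s_l$. The sequences $\pi_{j,l}\nu_{e,l}$ and $s_l\nu_{e,l}$ are nondecreasing in $l$ and lie in $[0,\Gamma^2]$. Summation by parts and (19) therefore bound the first term by $n\theta\Gamma^2/2$. Hence
$$\Psi^\star(1)\le\Psi^\star(0)+n\big(C\Gamma^2k^{-1/2}+o(1)\big).$$

Identity (18) holds for every $t$ and $\lambda$, so $X_0$ is nondecreasing in each $\lambda_{v,l}$. At $t=1$ and $\lambda=0$, it equals $k\log\mathbb EZ_p^{1/k}$. Taking all $\lambda_{v,l}^2=\theta$ shows that $\Psi^\star(1)\ge k\log\mathbb EZ_p^{1/k}-Cn/k$. With (17), we obtain
$$k\log\mathbb EZ_p^{1/k}\le2MNS-\sum_eJ(p_e)+n\Big(\frac{C\beta}L+\frac{C\Gamma^2}{\sqrt k}+o(1)\Big). \tag{23}$$

*Step 5: return to (P).* Since $\|\mathbf H_e\|^2/N\to4$ in mean, we have $\sum_e\|\mathbf H_e\|^2\le5nN$ with probability tending to one. Work on this event.

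Take a minimizer of (P). Comparison with $\mathbf f_i=\mathbf 0$ gives $\|\mathbf f_i\|^2\le1/\varepsilon$ and $\mathcal L^\star\le1$. Round every beamformer norm down to a multiple of $1/N$. This changes $F_e$ by at most $C\|\mathbf H_e\|/N$, and so raises $\mathcal L$ by $o(1)$.

Now $F_e=\sqrt{p_e}\,\mathbf z_i^{\mathrm T}\mathbf H_e\mathbf z_j$ for unit vectors $\mathbf z_v$, with $p_e=\|\mathbf f_i\|^2\|\mathbf u_j\|^2$. There are at most $(CN)^{2M}=e^{o(n)}$ possible profiles $p$. With $R=\sum_e|1-F_e|^2$,
$$n\mathcal L^\star\ge R+\varepsilon\sum_ep_e-o(n). \tag{24}$$

Replace each $\mathbf z_v$ by an independent uniform point of the spherical cap of radius $\beta^{-1/2}$ around it. Each cap has measure at least $(3\sqrt\beta)^{-2N}$. The displacement orthogonal to $\mathbf z_v$ is isotropic, so $F_e$ changes by at most $C\beta^{-1}(|F_e|^2+\|\mathbf H_e\|^2/N)$ in mean square. Since $R\le2n$, the mean of $R$ rises by at most $Cn\beta^{-1/2}$. Jensen's inequality on the product of the caps gives
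$$\log Z_p\ge-\beta R-Cn\sqrt\beta .$$
By Markov's inequality, $\log Z_p\le k\log\mathbb EZ_p^{1/k}+n$ holds for all profiles at once, except with probability $e^{o(n)-n/k}$. Combining these bounds with (23) and (24),
$$\mathcal L^\star\ge\min_{0\le p\le1/\varepsilon}\Big(\varepsilon p+\frac{J(p)}\beta\Big)-\frac{\alpha S}\beta-C\Big(\frac1{\sqrt\beta}+\frac1L+\frac{\Gamma^2}{\sqrt k}\Big)-o(1). \tag{25}$$

It remains to choose the $s_l$. Take $\beta\ge2\max(\Delta(1),|\Delta'(1)|)$ and $s_*=1-\Delta(1)/\beta$. For $1\le l<k$, let
$$s_l=\sup\{s\in[0,s_*]:-\Delta'(s)\le\beta\zeta_l\},\qquad\sup\emptyset=0 .$$
Then $s_{k-1}=s_*$. Let $\zeta(s)=\zeta_l$ on $(s_{l-1},s_l]$. Because $-\Delta'$ is nonnegative and nondecreasing, $|\beta\zeta(s)+\Delta'(s)|\le\beta/k$ on $(0,s_*]$. Hence
$$\hat\Delta(s)=\beta\int_s^1\zeta(t)\,dt,\qquad\hat D(s)=\beta\int_s^12t\,\zeta(t)\,dt$$
differ from $\Delta$ and $D$ by $O(\beta/k+1/\beta)$, uniformly on $[0,s_*]$. Since $\beta a_l=\hat\Delta(s_l)$ and $\beta c_l=1+p\hat D(s_l)$,
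$$\frac S\beta\le\int_0^{s_*}\frac{ds}{\hat\Delta(s)},\qquad\frac{J(p)}\beta\ge\frac1{1+p\hat D(0)}+\int_0^{s_*}\frac{2ps\,ds}{1+p\hat D(s)} .$$
In (25), let $N\to\infty$, then $k\to\infty$, and then $L,\beta\to\infty$. This proves (8). ∎

## Appendix C: Proof of Theorem 1

*(a)* At $\alpha=1$, the polynomial in (9) equals $(1-\omega)^3(2+6\omega+3\omega^2+\omega^3)$, which is nonnegative on $[0,1]$. After division by $\alpha$, the polynomial increases with $\alpha$. So (9) holds for all $\alpha\ge1$. By Proposition 1, it suffices to find, under (9), a function $\Delta$ for which the bound (8) equals $\mathsf m$.

For $0\le\omega\le\omega_*$, define
$$\tilde D=\frac1{1-\omega_*}\exp\int_\omega^{\omega_*}\frac{3t^2}{P(t)}\,dt,\qquad\tilde\Delta=\frac{\omega\tilde D}{2q}.$$
Then $\tilde D(0)=1/\mathsf m$, $d\log\tilde\Delta/d\omega=-3\omega/P$ and $d\tilde D=2q\,d\tilde\Delta$. Set $\Delta(s)=\tilde\Delta/Q$ at the point where $q=Qs$. We have $1+Q^2D(s)=\tilde D$, because the two sides have the same derivative and agree at $s=1$.

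By (5),
$$-\Delta'(s)=\frac{3\omega^2\tilde\Delta}{2q(\alpha-\omega^3)}\ge0,\qquad\frac{d}{d\omega}\log(-\Delta')=\frac{2\alpha^2-9\alpha\omega^2+8\alpha\omega^3-\omega^6}{\omega(\alpha-\omega^3)P}.$$
Thus (9) makes $\Delta$ concave, and Proposition 2 applies.

Differentiation using (5) verifies the two identities
$$\frac d{dq}\Big[\frac{\alpha-\omega^2}{2\tilde\Delta^2}\Big]=\frac{2q}{\tilde D^2},\qquad\frac d{dq}\Big[\frac{q(2\alpha-\omega-\omega^2)}{2\tilde\Delta}\Big]=\frac\alpha{\tilde\Delta}-\frac{2q}{\tilde D}.$$
As $q$ runs from $0$ to $Q$, the first bracket goes from $\mathsf m^2$ to $\rho(\omega_*)^2$. By (2), the second goes from $0$ to $\varepsilon Q^2$. Consequently,
$$\varphi(Q^2)-\alpha\int_0^1\frac{ds}{\Delta(s)}=\varepsilon Q^2+\mathsf m+\int_0^Q\Big(\frac{2q}{\tilde D}-\frac\alpha{\tilde\Delta}\Big)dq=\mathsf m,$$
and, by (5),
$$Q^2\varphi'(Q^2)=\varepsilon Q^2-(\mathsf m-\mathsf m^2)+\int_0^Q\frac{2q\,dq}{\tilde D^2}=\varepsilon Q^2+\rho(\omega_*)^2-\mathsf m=0 .$$
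Finally,
$$(1+pD(0))^2\varphi'(p)=\varepsilon(1+pD(0))^2-D(0)+\int_0^12s\Big(\frac{1+pD(0)}{1+pD(s)}\Big)^2ds$$
is increasing in $p$, because $D(s)\le D(0)$. So $Q^2$ is the global minimizer of $\varphi$, and the bound (8) equals $\mathsf m$.

*(b)* Since $\alpha<1$, there is $\theta>0$ such that $a:=\log(1+\frac1{3\theta})>\alpha\log(1+\frac1\theta)$. Put $c=(3+1/\theta)a$ and $\Delta(s)=c(\theta+1-s)$. Then $D(s)=c(2\theta+1-s^2)$.

If $pc\ge1/\theta$, the integral in $\varphi(p)$ is at least $a/c$. Otherwise, $1/(1+pD(0))\ge1/(3+1/\theta)=a/c$. Proposition 2 therefore gives
$$\mathcal L^\star\ge\frac1c\Big(a-\alpha\log\big(1+\tfrac1\theta\big)\Big)-o(1).$$
The constant is positive and does not depend on $\varepsilon$. ∎
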